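\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathsf{D}_{\mathrm{KL}}}
\newcommand{\e}{\epsilon}
\newcommand{\hu}{\widehat u}
\newcommand{\dvc}{d_{\mathrm{VC}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sign}

\title{The Price of Exact Unbiasedness\\ in Answer-Level Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

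\begin{document}
\maketitle
\tableofcontents
\clearpage

\begin{abstract}
Polynomial alignment games remove small-batch bias from Answer-Level Fine-Tuning (ALFT) by making the expected reward exactly the gradient of a surrogate objective. We determine what this exactness costs when the alignment goal is the discrepancy over a class of binary tests. A biased plug-in reward reaches equilibrium error $\e$ with $O(\dvc/\e^2)$ rollouts per prompt, where $\dvc$ is the VC dimension. First, we prove that for bounded exact rewards and a small KL weight $\beta$, the optimal group size is $\Theta(d/\e^2)$ for every class, where $d$ is the \emph{Littlestone} dimension. Second, we prove that exact rewards of arbitrary variance still need $\Omega(\sqrt d/\e)$ rollouts, which is tight for total variation. Finally, for the Kolmogorov--Smirnov distance with arbitrarily many answers, we prove that bounded exact rewards have optimal group size $\exp((1-\e+o(1))/\beta)$ as $\beta\to0$, whereas the plug-in reward needs $O(1/\e^2)$.
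\end{abstract}

\section{Introduction}

In ALFT, a language model is trained to minimize a convex functional $\cR$ of its distribution of final answers, together with a KL penalty of weight $\beta$ \cite{MSW}. Training sees this distribution only through a group of $K$ rollouts, so rewards computed from the group are usually biased.

Mohri, Schneider and Zhong \cite{MSZ} give two remedies. One keeps the logarithmic reward and reduces its weighted bias to the optimal order $1/K^2$. The other changes the game so that the reward is the gradient of a convex polynomial, which U-statistics estimate with no bias. They recommend this second remedy for goals that have a good low-degree polynomial approximation. They prove no limit on its reach.

Their rewards are separable: the reward of an answer depends only on the frequency of that answer. Such a reward is automatically a gradient, so exactness appears to be free. For a goal that couples different answers, being a gradient is a real constraint. How large must the group be for some exact game, of any form, to have equilibria that are good for the original goal?

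We answer this question for discrepancy goals, which include the Kolmogorov--Smirnov (KS) and total variation distances. Low-degree approximability turns out to be insufficient. Although the rollouts are i.i.d., the answer is governed by the Littlestone dimension $d$, the parameter of adversarial online learning. Our contributions are the following.

\begin{itemize}
\item \textbf{The Optimal Group Size for Every Class:} For bounded exact rewards and $\beta\le\e/\log(2ed)$, the optimal group size is $\Theta(d/\e^2)$ (Corollary~\ref{cor:size}). If $K\ll d$ and $\beta$ is small, the surrogate has strict local minima whose error is close to the worst-case error of ignoring the goal (Theorem~\ref{thm:local}).

\item \textbf{A Limit for All Polynomial Games:} Without any restriction on variance, $\Omega(\sqrt d/\e)$ rollouts are necessary in the same range of $\beta$ (Theorem~\ref{thm:lower}). This is tight for total variation (Proposition~\ref{prop:tv}). Consequently the KS goal has polynomial approximations of degree independent of the number of answers, but no convex ones (Corollary~\ref{cor:convex}).

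\item \textbf{The Sharp Effect of Regularization:} A fixed KL weight removes the dependence on the number of answers for the KS goal, at the exponential price $\exp((1-\e+o(1))/\beta)$ (Theorem~\ref{thm:ks}).
\end{itemize}

\paragraph{Related Work.}
\emph{Unbiased Group Rewards:} The framework and the polynomial games are from \cite{MSW,MSZ}. Gao et al.\ \cite{Gao} show that GRPO updates with group-dependent rewards need not be gradients, and restore exactness with difference rewards \cite{WT}. Our constructions also use difference rewards, and our lower bounds apply to every group objective to which they might be applied.
\emph{Sample Gradients of Probability Metrics:} Bellemare et al.\ \cite{Bel} and Bi\'nkowski et al.\ \cite{Bin} show that sample gradients of Wasserstein and other integral probability metrics are biased. Those results concern the metric itself. We allow any surrogate and find the best achievable error.
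\emph{Online Learning and Geometry:} That trees obstruct smooth convex approximation is a classical theme of Banach space theory \cite{Pis}, connected to online learning in \cite{SST}. Our descent along a tree is in that tradition. The additional work is to dispense with convexity and with closeness of the surrogate to the goal, and to obtain the optimal dependence on $K$. Our main upper bound uses the sequential Rademacher relaxation of \cite{RSS} and the sharp estimate of Alon et al.\ \cite{Alon}. Littlestone dimension also limits i.i.d.\ learning under privacy \cite{ALMM}.
\emph{Polynomial Approximation:} Convexity-preserving approximation on a given convex body is studied in \cite{Shv,KP,BPS}. Our question concerns growing dimension. We borrow moment matching from functional estimation \cite{LNS}, and the accuracy $\sqrt{p+q}/K$ for approximating $|p-q|$ appears in \cite{JHW}. We know of no earlier characterization of the group size of exact games.

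\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:origin} exhibits the obstruction. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the matching bounds. Section~\ref{sec:ks} treats the KS goal, and Section~\ref{sec:guide} draws practical consequences.

\section{Preliminaries: Reward Rules and Their Equilibria}
\label{sec:prelim}

All spaces are finite, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We fix a prompt. A parser $\mathsf E$ maps traces onto the answer set $\cZ$, and a policy $\pi$ on traces induces a marginal $\nu_\pi\in\Delta(\cZ)$. For a full-support reference $\pi_0$, the ALFT objective is
\[
\cJ(\pi)=\cR(\nu_\pi)+\beta\,\KL(\pi\,\|\,\pi_0).
\]
The \emph{suboptimality} of $\pi$ is $\cJ(\pi)-\min\cJ$, with the minimum over all policies.

\subsection{Exact Rules}

A \emph{rule} of group size $K$ gives rollout $i$ a penalty (negative reward) $\hu(z_i;z_{-i})$, where $z_{-i}$ lists the other $K-1$ answers. The rule may depend on $\cR$ and $\beta$. Like the offline tables of \cite{MSZ}, it does not depend on $\pi_0$. With $z_2,\dots,z_K$ drawn i.i.d.\ from $\nu$, its mean and worst-case second moment are
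\[
u(\nu)_z=\E\,\hu(z;z_2,\dots,z_K),\qquad S=\max_{z,\nu}\E\,\hu(z;z_2,\dots,z_K)^2 .
\]

The rule is \emph{exact} if there is a potential $\Phi$ on $\Delta(\cZ)$ with $D\Phi(\nu)[\xi]=\ip{u(\nu),\xi}$ for all zero-sum $\xi$. This says that the sampled policy gradient is unbiased for the surrogate $\Phi(\nu_\pi)+\beta\KL(\pi\|\pi_0)$. Since $u$ is a polynomial of degree at most $K-1$, the potential is a polynomial of degree at most $K$.

Conversely, let $v_m=\sum_{i\le m}\delta_{z_i}$ denote the count vector of $m$ draws from $\nu$. Every polynomial of degree at most $K$ on the simplex has the form $\frac1K\E\,U(v_K)$ for some function $U$. Differentiation shows that it is the potential of the \emph{difference rule}
\begin{equation}\label{eq:diff}
\hu(z;v)=U(v+\delta_z)-U(v),
\end{equation}
where $v$ counts the other answers. Exact rules thus include the polynomial rewards of \cite{MSZ} and all their non-separable and non-convex extensions.

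A policy is an \emph{equilibrium} if it is the best response to its own mean penalty:
\[
\pi(y)\propto\pi_0(y)\exp\bigl(-u(\nu_\pi)_{\mathsf E(y)}/\beta\bigr).
\]
For an exact rule these are the stationary points of the surrogate. If $\Phi$ is convex, the only equilibrium is the surrogate's minimizer. The \emph{error} $\err_\beta(\hu)$ is the supremum of the suboptimality over all references and all equilibria. Put
\[
\gap(\nu,\mu)=\cR(\nu)-\cR(\mu)+\ip{u(\nu),\mu-\nu}-\beta\,\KL(\mu\|\nu).
\]

\begin{lemma}[Equilibrium Error]\label{lem:gap}
Let $\cR$ be continuous. An equilibrium with marginal $\nu$ has suboptimality $\max_\mu\gap(\nu,\mu)$, and every full-support policy is an equilibrium for some reference. Moreover, $\err_\beta(\hu)=\sup_{\nu,\mu\in\Delta(\cZ)}\gap(\nu,\mu)$.
\end{lemma}

\begin{proof}
At an equilibrium, $\beta\log(\pi(y)/\pi_0(y))+u(\nu)_{\mathsf E(y)}$ is constant in $y$. So for any $\pi'$ with marginal $\mu$,
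\[
\cJ(\pi)-\cJ(\pi')=\cR(\nu)-\cR(\mu)+\ip{u(\nu),\mu-\nu}-\beta\KL(\pi'\|\pi).
\]
By the chain rule, the least value of $\KL(\pi'\|\pi)$ given $\mu$ is $\KL(\mu\|\nu)$. A full-support $\pi$ is an equilibrium for $\pi_0(y)\propto\pi(y)\exp(u(\nu_\pi)_{\mathsf E(y)}/\beta)$. Boundary points $\nu$ do not increase the supremum. Indeed, mixing $\nu$ with a fraction $t$ of the uniform distribution raises $\KL(\mu\|\nu)$ by at most $-\log(1-t)$, and the other terms are continuous.
\end{proof}

\subsection{Discrepancy Goals}

Let an answer be a pair $z=(a,s)\in\cZ=\cA\times\{\pm1\}$, such as a salary and a binary attribute in a generated profile. The goal is that no test should predict $s$ from $a$. Let $\cH\subseteq\{\pm1\}^{\cA}$ be nonempty and closed under negation. We regard $h\in\cH$ as the vector $h(a,s)=s\,h(a)$, and define
\[
\|v\|=\max_{h\in\cH}\ip{h,v}\quad(v\in\mathbb R^{\cZ}),\qquad \cR(\nu)=\|\nu\|\in[0,1].
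\]
When both signs have mass $1/2$, $\cR$ is the $\cH$-distance \cite{KBG} between the two conditional laws of $a$. The zero rule has error at most $1$. We write $\mu_a=\frac12(\delta_{(a,+)}+\delta_{(a,-)})$, so that $\ip{h,\mu_a}=0$ for all $h$.

A \emph{tree} of depth $T$ assigns a value $a_t=a_t(\sigma_1,\dots,\sigma_{t-1})\in\cA$ to each sign sequence of length less than $T$. It is \emph{shattered} if for every $\sigma\in\{\pm1\}^T$ some $h\in\cH$ has $h(a_t)=\sigma_t$ for all $t$. The values on a path of a shattered tree are distinct. The Littlestone dimension $d$ is the largest depth of a shattered tree \cite{Lit}, and $1\le\dvc\le d\le\log_2|\cH|$.

\textbf{Example 1: Total Variation.} For $\cH=\{\pm1\}^\cA$ we have $\dvc=d=|\cA|$.

\textbf{Example 2: The KS Goal.} Let $\cH$ consist of the $2n$ monotone sign functions on $\{1,\dots,n\}$, with $n\ge2$. Then $\dvc=2$, while binary search gives $\lfloor\log_2(n+1)\rfloor\le d\le\log_2(2n)$.

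We use two published estimates, in which the $\sigma_t$ are independent uniform signs. For fixed $a_1,\dots,a_T$, we have $\E\max_h\sum_t\sigma_th(a_t)\le C\sqrt{\dvc T}$ \cite[Section~8.3]{Ver}. Symmetrizing, applying this to the draws that land in a set $O\subseteq\cZ$, and using Jensen's inequality gives
\begin{equation}\label{eq:vc}
\E\,\|\mathbf 1_O\,(v_m-m\nu)\|\le C\sqrt{\dvc\,m\,\nu(O)} .
\end{equation}
Next, Alon et al.\ \cite{Alon} prove that every tree of depth $T$ satisfies
\begin{equation}\label{eq:seq}
\E\max_{h\in\cH}\sum_{t\le T}\sigma_t\,h\bigl(a_t(\sigma_1,\dots,\sigma_{t-1})\bigr)\le C\sqrt{dT}.
\end{equation}

\section{The Origin of the Obstruction}
\label{sec:origin}

\subsection{Without Exactness, the VC Dimension Suffices}

\begin{lemma}[Empirical Best Responses]\label{lem:erm}
Suppose that each count vector $v$ of total $m-1$ is assigned some $g_v\in\conv\cH$ with $\ip{g_v,v}\ge\|v\|-b$. Then $\bar g=\E\,g_{v_{m-1}}$ satisfies, for all $\mu$,
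\[
\cR(\nu)-\cR(\mu)+\ip{\bar g,\mu-\nu}\le b/m+C\sqrt{\dvc/m}.
\]
\end{lemma}

\begin{proof}
We have $\ip{\bar g,\mu}\le\cR(\mu)$ and $\ip{g_v,\nu}\ge\|\nu\|-b/m-2\|\nu-v/m\|$. By \eqref{eq:vc}, $\E\|\nu-v_{m-1}/m\|\le1/m+C\sqrt{\dvc/m}$.
\end{proof}

The \emph{plug-in rule} is $\hu(z;v)=h_v(z)$, where $h_v\in\cH$ maximizes $\ip{h,v}$. By Lemmas~\ref{lem:gap} and~\ref{lem:erm}, it satisfies
\begin{equation}\label{eq:plug}
\err_\beta(\hu)\le C\sqrt{\dvc/K}\qquad\text{for every }\beta>0 .
\end{equation}

\subsection{Exact Rules Have Spurious Minima}

Suppose that some test predicts the sign perfectly under $\nu$, so $\cR(\nu)=1$. A useful rule must push $\nu$ toward $\mu_a$ for a fresh value $a$. By linearity, it pushes $\nu$ toward one of $(a,+)$ and $(a,-)$. If $a$ is the next node of a shattered tree, that move keeps $\cR$ equal to $1$, and the argument repeats. This is harmless for a general vector field. A potential, however, must fall at every step, and its range is limited.

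\begin{theorem}[Spurious Local Minima]\label{thm:local}
Let $\hu$ be exact with values in $[-1,1]$, let $\beta\in(0,1]$, and let $d\ge2$. For some reference, the surrogate has a strict local minimizer with suboptimality at least
\[
1-7\sqrt{K/d}-\beta\log(400K/\beta^2).
\]
\end{theorem}

\begin{proof}
Since $|\hu|\le1$, we have
\begin{equation}\label{eq:lip}
|\Phi(\nu)-\Phi(\nu')|\le\|\nu-\nu'\|_1,\qquad\|u(\nu)-u(\nu')\|_\infty\le K\|\nu-\nu'\|_1 .
\end{equation}
For full-support $\nu$ put $\|\xi\|_\nu^2=\sum_z\xi_z^2/\nu_z\ge\|\xi\|_1^2$. For zero-sum $\xi$ we have $Du(\nu)[\xi]_z=\E[\hu\sum_{i\ge2}\xi_{z_i}/\nu_{z_i}]$, and the summands are independent and centered. So for zero-sum $\xi,\zeta$, Cauchy--Schwarz gives
\begin{equation}\label{eq:hess}
|D^2\Phi(\nu)[\xi,\zeta]|\le\sqrt K\,\|\xi\|_\nu\|\zeta\|_1 .
\end{equation}

Set $w=\beta^2/(128K)$. Take a path of length between $1$ and $d-1$ from the root of a shattered tree of depth $d$. Let $F\subset\cZ$ be its set of signed values, and let $a$ be the next node. Every $\nu\in\Delta(F)$ has $\cR(\nu)=1$. Choose $\nu\in\Delta(F)$ to minimize $\Phi(\tilde\nu)$, where $\tilde\nu=(1-w)\nu+w\mu_a$. By \eqref{eq:lip},
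\begin{equation}\label{eq:nearmin}
\Phi(\nu)\le\min_{\Delta(F)}\Phi+4w .
\end{equation}

\textbf{Stability.} Let $Q$ be the support of $\nu$. By minimality, $D^2\Phi(\tilde\nu)$ is nonnegative on the zero-sum vectors supported on $Q$. Let $\nu'$ have full support and tend to $\tilde\nu$, so that eventually $\nu'(Q^c)\le2w$.

For zero-sum $\xi$, put $\xi_0=\mathbf 1_Q\xi-(\sum_{z\in Q}\xi_z)\,\nu'(\cdot\,|\,Q)$. This is the $\|\cdot\|_{\nu'}$-orthogonal projection of $\xi$ onto the zero-sum vectors supported on $Q$. Also $\|\xi-\xi_0\|_1\le2\|\mathbf 1_{Q^c}\xi\|_1\le2\sqrt{2w}\|\xi\|_{\nu'}$. By \eqref{eq:hess},
\[
D^2\Phi(\nu')[\xi,\xi]=D^2\Phi(\nu')[\xi_0,\xi_0]+D^2\Phi(\nu')[\xi+\xi_0,\xi-\xi_0]\ge-\bigl(o(1)+\sqrt{32Kw}\bigr)\|\xi\|_{\nu'}^2 ,
\]
and $\sqrt{32Kw}=\beta/2$. At a policy $\pi$ with marginal $\nu'$, in a direction $\dot\pi$ with marginal $\xi$, the KL term has second derivative $\beta\sum_y\dot\pi(y)^2/\pi(y)\ge\beta\|\xi\|_{\nu'}^2$. So for $\nu'$ close to $\tilde\nu$, every equilibrium with marginal $\nu'$ is a strict local minimizer.

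\textbf{Descent.} Let $\e\ge0$ be the supremum of the suboptimality of strict local minimizers, over all references. Put $\kappa=1-w-\e-\beta\log(1/w)$, and suppose that $\kappa\ge\beta$. Lemma~\ref{lem:gap} and the limit $\nu'\to\tilde\nu$ give $\gap(\tilde\nu,\mu_a)\le\e$, that is,
\[
(1-w)\ip{u(\tilde\nu),\mu_a-\nu}\le-\kappa .
\]
Hence some $z\in\{(a,+),(a,-)\}$ has $\ip{u(\tilde\nu),\delta_z-\nu}\le-\kappa$. By \eqref{eq:lip}, the derivative of $\Phi((1-t)\nu+t\delta_z)$ is at most $-\kappa+4K(t+w)$. Integrating up to $t=\kappa/(4K)$ and using \eqref{eq:nearmin},
\[
\min_{\Delta(F\cup\{z\})}\Phi-\min_{\Delta(F)}\Phi\le-\frac{\kappa^2}{8K}+5w\le-\frac{\kappa^2}{12K}.
\]
This step can be taken $d-1\ge d/2$ times, and $\Phi$ varies by at most $2$. So $\kappa\le7\sqrt{K/d}$.

In all cases, then, $\kappa\le\beta+7\sqrt{K/d}$. The theorem follows because $w+\beta+\beta\log(1/w)<\beta\log(400K/\beta^2)$.
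\end{proof}

\section{Fundamental Limits of Exact Games}
\label{sec:lower}

To obtain the right dependence on $\e$, and to allow unbounded rewards, we descend the tree through nearly balanced distributions.

\begin{theorem}[Fundamental Limit of Exact Rules]\label{thm:lower}
For every class $\cH$, every $\beta>0$ and every exact rule of group size $K$,
\begin{align}
\err_\beta(\hu)+\beta\log(2ed)&\ge\frac1{192}\min\Bigl\{1,\sqrt{\frac d{SK}}\Bigr\},\label{eq:lb1}\\
\err_\beta(\hu)+\beta\log(2ed)&\ge c\,\min\Bigl\{1,\frac{\sqrt d}K\Bigr\}.\label{eq:lb2}
\end{align}
\end{theorem}

Throughout this section, fix an exact rule and an integer $1\le\ell\le d$. Write $\e=\err_\beta(\hu)$ and $\eta=\e+\beta\log(2e\ell)$. For $p,q\ge0$ with $p+q\le1/2$, let
\[
\nu^{a,p,q}=(1-p-q)\nu+p\,\delta_{(a,+)}+q\,\delta_{(a,-)} .
\]
A \emph{step} is a random pair $(p,q)$ in this range with $\E(p+q)\le1/(2\ell)$.

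\subsection{Descending a Shattered Tree}

\begin{lemma}[Control of the Potential]\label{lem:pot}
For every $\nu$, every $a$ and every step $(p,q)$,
\[
\text{(i)}\ \ \E\,\Phi(\nu^{a,p,q})-\Phi(\nu)\le2\,\E|p-q|+\eta/\ell,\qquad
\text{(ii)}\ \ \Phi(\nu)-\min\Phi\ge\tfrac12\cR(\nu)-\eta .
\]
\end{lemma}

\begin{proof}
Let $\nu_t=(1-t)\nu+t\mu$. Then $\frac{\mathrm d}{\mathrm dt}\Phi(\nu_t)=\ip{u(\nu_t),\mu-\nu_t}/(1-t)$ and $\KL(\mu\|\nu_t)\le\log(1/t)$. Since $\gap(\nu_t,\mu)\le\e$, for $w\le1/2$ we obtain
\[
\Phi(\nu_w)-\Phi(\nu)\le\int_0^w\frac{\cR(\mu)-\cR(\nu_t)}{1-t}\,\mathrm dt+2w\Bigl(\e+\beta\log\frac ew\Bigr).
\]
For (i), take $w=p+q$ and $\mu=(p\delta_{(a,+)}+q\delta_{(a,-)})/w$; the case $w=0$ is trivial. Then $\cR(\mu)=|p-q|/w$, so the integral is at most $2|p-q|$. The last term is concave and increasing in $w$, so its mean is at most its value $\eta/\ell$ at $w=1/(2\ell)$.

For (ii), take $w=1/2$ and $\mu=\mu_a$. Then $\cR(\mu)=0$ and $\cR(\nu_t)=(1-t)\cR(\nu)$, so the right side is at most $-\cR(\nu)/2+\eta$.
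\end{proof}

The next lemma shows that it suffices to improve the coefficient $2$ in (i) to $1/8$ for a single step.

\begin{lemma}[Tree Descent]\label{lem:tree}
Let $(p,q)$ be a step and $\Gamma=\E|p-q|$. Suppose that
\begin{equation}\label{eq:cheap}
\E\,\Phi(\nu^{a,p,q})-\Phi(\nu)\le\Gamma/8+\eta/\ell\qquad\text{for all }\nu\text{ and }a .
\end{equation}
Then $\eta\ge\ell\,\Gamma/24$.
\end{lemma}

\begin{proof}
Let $\nu_0$ minimize $\Phi$. By Lemma~\ref{lem:pot}(ii), $\cR(\nu_0)\le2\eta$. Draw independent copies $(p_j,q_j)$ of the step for $j\le\ell$. Follow the signs $\sigma_j=\sgn(p_j-q_j)$ down a shattered tree, with $\sgn0=1$, and let $a_j$ be the nodes visited. Put $\nu_j=\nu_{j-1}^{a_j,p_j,q_j}$. Since $(p_j,q_j)$ is independent of $(\nu_{j-1},a_j)$, summing \eqref{eq:cheap} gives
\[
\E\,\Phi(\nu_\ell)-\min\Phi\le\ell\,\Gamma/8+\eta .
\]
Some $h\in\cH$ has $h(a_j)=\sigma_j$ for all $j$. Testing $\nu_\ell$ with this $h$,
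\[
\cR(\nu_\ell)\ge-\cR(\nu_0)+\sum_{j\le\ell}|p_j-q_j|\prod_{i>j}(1-p_i-q_i).
\]
By independence, each summand has mean at least $\Gamma(1-\frac1{2\ell})^\ell\ge\Gamma/2$. Lemma~\ref{lem:pot}(ii) now gives $\E\,\Phi(\nu_\ell)-\min\Phi\ge\ell\,\Gamma/4-2\eta$. Comparing the two bounds proves the lemma.
\end{proof}

\subsection{Rules with Bounded Second Moment}

\begin{proof}[Proof of \eqref{eq:lb1}]
Take $\ell=d$, $w=1/(2d)$ and $\tau=\min\{1,\frac14\sqrt{d/(SK)}\}$. The step is $(p,q)=\frac w2(1+\sigma\tau,1-\sigma\tau)$ for a uniform sign $\sigma$, so $\Gamma=w\tau$. Fix $\nu$ and $a$, and put
\[
\nu(t)=\nu^{a,\,w(1+t)/2,\,w(1-t)/2},\qquad f(t)=\Phi(\nu(t)).
\]
Lemma~\ref{lem:pot}(i), applied to the constant step $(w/2,w/2)$, gives $f(0)-\Phi(\nu)\le\eta/d$.

Write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ and let $t\in[0,1]$. The distributions $\nu(t)$ and $\nu(-t)$ differ in two coordinates. In each, the two values differ by $wt$ and sum to at least $w$. Hence $H^2(\nu(t),\nu(-t))\le2wt^2=t^2/d$.

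The quantity $H^2$ is subadditive over products. By Cauchy--Schwarz, $|\E_P\psi-\E_{P'}\psi|\le2\sqrt S\,H(P,P')$ whenever both second moments of $\psi$ are at most $S$. Therefore
\[
\|u(\nu(t))-u(\nu(-t))\|_\infty\le2t\sqrt{SK/d}.
\]
Since $f'(t)=\frac w2\bigl(u(\nu(t))_{(a,+)}-u(\nu(t))_{(a,-)}\bigr)$,
\[
\frac{f(\tau)+f(-\tau)}2-f(0)=\frac12\int_0^\tau\bigl(f'(t)-f'(-t)\bigr)\mathrm dt\le\frac{w\tau^2}2\sqrt{\frac{SK}d}\le\frac\Gamma8 .
\]
Thus \eqref{eq:cheap} holds, and Lemma~\ref{lem:tree} gives $\eta\ge\tau/48$.
\end{proof}

\subsection{Rules with Arbitrary Second Moment}

Now only the degree of $\Phi$ is available. We construct two steps that no polynomial of degree $K$ distinguishes, one much more balanced than the other.

\begin{lemma}[Matching Angles]\label{lem:angles}
For each $K\ge1$ there are real random variables $\theta_0,\theta_1$ such that $\E\,T(\theta_0)=\E\,T(\theta_1)$ for all trigonometric polynomials $T$ of degree at most $K$, and
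\[
\E\,\theta_0^2,\ \E\,\theta_1^2\le K^{-2},\qquad\E|\sin\theta_1|\ge c/K,\qquad\E|\sin\theta_0|\le\tfrac1{16}\E|\sin\theta_1| .
\]
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $W$ with $\int W(y)e^{i\omega y}\,\mathrm dy=1$ for $|\omega|\le1$. For $\alpha\in(0,1]$, let $\rho(y)=\frac12(W(y-\alpha)+W(y+\alpha))-W(y)$. For $T$ as in the statement,
\[
\int T(y/K)\rho(y)\,\mathrm dy=\tfrac12\bigl(T(\alpha/K)+T(-\alpha/K)\bigr)-T(0).
\]
In particular, the positive and negative parts $\rho^\pm$ have the same mass $M$. By Taylor's theorem, $\int(1+y^2)|\rho|\le C_0\alpha^2$ for an absolute $C_0\ge1$. Take $\alpha=1/(64C_0)$, so $M\le1$. Let $K\theta_0$ and $K\theta_1$ have the respective laws
\[
\frac{\delta_0+\rho^+\,\mathrm dy}{1+M},\qquad\frac{\frac12\delta_\alpha+\frac12\delta_{-\alpha}+\rho^-\,\mathrm dy}{1+M}.
\]
The identity above gives $\E\,T(\theta_0)=\E\,T(\theta_1)$. Both laws have second moment at most $(1+C_0)\alpha^2\le1$. Finally, $\E|\sin\theta_1|\ge\frac12\sin(\alpha/K)\ge\alpha/(4K)$ and $\E|\sin\theta_0|\le C_0\alpha^2/K=\alpha/(64K)$.
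\end{proof}

\begin{proof}[Proof of \eqref{eq:lb2}]
Take $\ell=\min\{d,K^2\}$ and $\varphi=\ell^{-1/2}$. Consider the ellipse
\[
p(\theta)=\tfrac18\bigl(1-\cos(\varphi+\theta)\bigr),\qquad q(\theta)=\tfrac18\bigl(1-\cos(\varphi-\theta)\bigr).
\]
On it, $p-q=\frac14\sin\varphi\sin\theta$ and $p+q\le\min\{\frac12,\frac18(\varphi^2+\theta^2)\}$. So both $\theta_0$ and $\theta_1$ define steps. The step defined by $\theta_1$ has $\Gamma\ge c/(K\sqrt\ell)$. The step defined by $\theta_0$ has $\E|p-q|\le\Gamma/16$.

For fixed $\nu$ and $a$, the function $\theta\mapsto\Phi(\nu^{a,p(\theta),q(\theta)})$ is a trigonometric polynomial of degree at most $K$. Its mean under $\theta_1$ therefore equals its mean under $\theta_0$, which is at most $\Phi(\nu)+\Gamma/8+\eta/\ell$ by Lemma~\ref{lem:pot}(i). Lemma~\ref{lem:tree} gives $\eta\ge c\sqrt\ell/K$.
\end{proof}

\section{Optimal Exact Rules}
\label{sec:upper}

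\subsection{A Bounded Rule for Every Class}

\begin{theorem}[Optimal Exact Rule]\label{thm:upper}
For every $\cH$ and $K$ there is an exact rule with values in $[-1,1]$ such that $\err_\beta(\hu)\le C\sqrt{d/K}$ for all $\beta>0$.
\end{theorem}

\begin{proof}
With the maximum taken over all trees of depth $T$, define
\[
V_T(v)=\max_{\text{tree}}\ \E_\sigma\Bigl\|v+\sum_{t\le T}\delta_{(a_t,\sigma_t)}\Bigr\|,\qquad U=\frac1K\sum_{T=0}^{K-1}V_T .
\]
Let $\gamma=C\sqrt{d/K}$, with the constant from \eqref{eq:seq}. The added sum has mean zero against each fixed $h$. With the triangle inequality and \eqref{eq:seq}, this gives $\|v\|\le V_T(v)\le\|v\|+\gamma K$ for $T\le K$. Joining two optimal trees under a root $a$ gives $\frac12\sum_sV_T(v+\delta_{(a,s)})\le V_{T+1}(v)$. Averaging over $T$ and telescoping, we obtain
\begin{equation}\label{eq:U}
\|v\|\le U(v)\le\|v\|+\gamma K,\qquad\tfrac12\sum_{s=\pm1}U(v+\delta_{(a,s)})\le U(v)+\gamma .
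\end{equation}

Each $V_T$, and hence $U$, is a maximum of finitely many affine functions with slopes in $\conv\cH$. So the difference rule \eqref{eq:diff} has values in $[-1,1]$. Let $g_v$ be the slope of a piece that is active at $v$. Then
\[
\ip{g_v,v}\ge U(v)-U(0)\ge\|v\|-\gamma K,\qquad\hu(z;v)\ge g_v(z).
\]
Since $g_v(a,+)+g_v(a,-)=0$, the two nonnegative numbers $\hu((a,s);v)-g_v(a,s)$ sum to at most $2\gamma$, by \eqref{eq:U}. Thus every coordinate of $u(\nu)-\bar g$ lies in $[0,2\gamma]$. Lemmas~\ref{lem:gap} and~\ref{lem:erm} give $\err_\beta(\hu)\le3\gamma+C\sqrt{\dvc/K}$.
\end{proof}

Combining Theorem~\ref{thm:upper} with \eqref{eq:lb1} gives our characterization.

\begin{corollary}[Optimal Group Size]\label{cor:size}
Let $\e\le1/400$ and $0<\beta\le\e/\log(2ed)$. For every class $\cH$, the least group size of an exact rule with values in $[-1,1]$ and error at most $\e$ is $\Theta(d/\e^2)$, with absolute constants.
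\end{corollary}

\subsection{An Unbounded Rule for Total Variation}

The bound \eqref{eq:lb2} cannot be improved as a function of $d$ and $K$.

\begin{proposition}[Tightness Without a Variance Constraint]\label{prop:tv}
For $\cH=\{\pm1\}^\cA$ there is an exact rule with $\err_\beta(\hu)\le C\sqrt d/K$ for all $\beta>0$.
\end{proposition}

\begin{proof}
Assume $K\ge\sqrt d$, since otherwise the zero rule suffices. The Jackson kernel is an even probability density $J$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $K/2$ and has second moment at most $C/K^2$ \cite[Chapter~7]{DL}. Draw independent $\xi_z\sim J$. Define $\theta_z\in(0,\pi/2]$ by $2-2\cos\theta_z=\nu_z+1/d$, and set
\[
A_z=2-2\cos(\theta_z+\xi_z),\qquad\Phi(\nu)=\sum_{a\in\cA}\E\,|A_{(a,+)}-A_{(a,-)}| .
\]
In each of its two angles, a summand is the convolution of an even function with $J$. It is therefore a polynomial of degree at most $K/2$ in the cosine of each angle. So $\Phi$ is a polynomial in $\nu$ of degree at most $K$.

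We have $\frac1{2d}\le\sin^2\theta_z\le\nu_z+\frac1d$ and $\partial A_z/\partial\nu_z=\sin(\theta_z+\xi_z)/\sin\theta_z$. Hence
\[
\Bigl|\frac{\partial A_z}{\partial\nu_z}-1\Bigr|\le\sqrt{2d}\,|\xi_z|,\qquad e_z:=|A_z-\nu_z-\tfrac1d|\le2|\xi_z|\sqrt{\nu_z+\tfrac1d}+\xi_z^2 .
\]
Let $h(a)=\sgn(A_{(a,+)}-A_{(a,-)})$, a random element of $\cH$. Ties have probability zero, so differentiating under the expectation gives $\|\nabla\Phi(\nu)-\E h\|_\infty\le C\sqrt d/K$. Since $\sum_z\sqrt{\nu_z+1/d}\le\sqrt{6d}$,
\[
\ip{\E h,\nu}\ge\cR(\nu)-2\sum_z\E\,e_z\ge\cR(\nu)-C\sqrt d/K .
\]
Also $\ip{\E h,\mu}\le\cR(\mu)$ for all $\mu$. Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\section{The Kolmogorov--Smirnov Game}
\label{sec:ks}

\subsection{Polynomial Approximability Does Not Give a Polynomial Game}

\begin{corollary}[Convex versus Unconstrained Approximation]\label{cor:convex}
For every $\cH$, some polynomial of degree at most $K$ is uniformly within $C\sqrt{\dvc/K}$ of $\cR$ on $\Delta(\cZ)$. Every such polynomial that is convex on $\Delta(\cZ)$, and more generally every polynomial of degree at most $K$ that is convex there, has uniform error at least $c\min\{1,\sqrt d/K\}$. For the KS goal these bounds are $C/\sqrt K$ and $c\min\{1,\sqrt{\log n}/K\}$.
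\end{corollary}

\begin{proof}
For the first claim use $\E\|v_K/K\|$ and \eqref{eq:vc}. Suppose that $\Phi$ is convex and within $\alpha$ of $\cR$. Then $\ip{u(\nu),\mu-\nu}\le\Phi(\mu)-\Phi(\nu)$, so $\err_\beta\le2\alpha$ for every $\beta$. Let $\beta\to0$ in \eqref{eq:lb2}.
\end{proof}

Appendix~\ref{app:convex} gives a convex approximation of degree $O(\log^3n)$ at fixed accuracy. The convex degree of the KS goal at small fixed accuracy is thus $(\log n)^{\Theta(1)}$.

\subsection{The Sharp Dependence on the KL Weight}

The preceding lower bounds weaken as $\beta$ grows, and this is unavoidable. Let $K^*(\e,\beta)$ be the least $K$ such that, for every $n$, the KS goal has an exact rule of group size $K$ with values in $[-1,1]$ and error at most $\e$.

\begin{theorem}[Exponential Price of Exactness]\label{thm:ks}
For each fixed $\e\in(0,1)$ and all sufficiently small $\beta$,
\[
\frac{\beta^2}{400}\,e^{(1-\e)/\beta}\le K^*(\e,\beta)\le\bigl\lceil\beta^{-3}e^{(1-\e)/\beta}\bigr\rceil .
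\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:local} with $n\to\infty$. We prove the upper bound.

\textbf{The rule.} Let $\cH^\uparrow$ and $\cH^\downarrow$ be the nondecreasing and nonincreasing tests, and put
\[
U(v)=\max\Bigl\{1+\max_{h\in\cH^\uparrow}\ip{h,v},\ \max_{h\in\cH^\downarrow}\ip{h,v}\Bigr\}.
\]
For a count vector $v$, all the $\ip{h,v}$ have the same parity, so exactly one family attains the outer maximum. Its maximizers are totally ordered as functions on $\cA$. Let $g_v$ be the average of the least and the greatest. It is a subgradient of $U$ at $v$, it takes values in $\{-1,0,1\}$, and $\ip{g_v,v}\ge\|v\|-1$. We claim that
\begin{equation}\label{eq:sand}
g_v(z)\le U(v+\delta_z)-U(v)\le\min\{g_{v+\delta_z}(z),\ g_v(z)+1\}.
\end{equation}
Only the bound $g_v(z)+1$ is not a subgradient inequality, and it is clear if $g_v(z)\ge0$. If $g_v(z)=-1$, every maximizer has $h(z)=-1$. Every other affine piece lies at least $1$ below $U(v)$, so $U$ does not increase. This proves \eqref{eq:sand}.

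Our rule is the average, over the integers $m\in(K/2,K]$, of the difference rule \eqref{eq:diff} applied to the first $m-1$ other rollouts. It is exact and takes values in $[-1,1]$.

\textbf{Few answers are overcharged.} Fix $\nu$. Let $\bar g$ and $\bar g'$ be the averages over $m$ of $\E\,g_{v_{m-1}}$ and $\E\,g_{v_m}$. Telescoping gives $\|\bar g'-\bar g\|_\infty\le4/K$. By \eqref{eq:sand}, the vector $r=u(\nu)-\bar g$ has coordinates in $[0,1]$. For any $O\subseteq\cZ$, \eqref{eq:sand}, exchangeability and \eqref{eq:vc} give
\[
\E\bigl[\mathbf 1_O(z_m)\bigl(U(v_m)-U(v_{m-1})\bigr)\bigr]\le\E\ip{g_{v_m},\mathbf 1_Ov_m/m}\le\ip{\E\,g_{v_m},\mathbf 1_O\nu}+C\sqrt{\nu(O)/m}.
\]
Averaging over $m$ yields $\ip{r,\mathbf 1_O\nu}\le C\sqrt{\nu(O)/K}$. For $O=\{z:r_z>\beta\}$ this implies $\nu(O)\le C/(\beta^2K)$.

\textbf{The error.} By Lemma~\ref{lem:erm} and the Gibbs variational principle,
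\[
\gap(\nu,\mu)\le\frac C{\sqrt K}+\ip{r,\mu}-\beta\KL(\mu\|\nu)\le\frac C{\sqrt K}+\beta\log\sum_z\nu_ze^{r_z/\beta}\le\frac C{\sqrt K}+\beta\log\Bigl(e+\frac{Ce^{1/\beta}}{\beta^2K}\Bigr).
\]
For the stated $K$ this is at most $\e+C\beta^{3/2}+\beta\log(e^{1-\e/\beta}+C\beta)$. That is below $\e$ for small $\beta$, uniformly in $n$.
\end{proof}

\section{Choosing a Rule: Practical Guidance}
\label{sec:guide}

\paragraph{When Only the Equilibrium Matters.}
For discrepancy goals, the plug-in rule \eqref{eq:plug} needs no more rollouts, up to constants, than the best bounded exact rule in the range of Corollary~\ref{cor:size}. It can need unboundedly fewer. For KS on $L$-bit answers, the comparison is $O(1/\e^2)$ against $\Theta(L/\e^2)$.

\paragraph{When a Potential Is Required.}
Standard analyses of stochastic gradient descent for parametric policies need an objective. One can then use \eqref{eq:diff} with $U(v)=\gamma^{-1}\log\sum_he^{\gamma\ip{h,v}}$ and $\gamma=\sqrt{\log|\cH|/K}$. This $U$ is convex with gradients in $\conv\cH$, and it satisfies \eqref{eq:U} by Hoeffding's lemma. The proof of Theorem~\ref{thm:upper} then gives error $O(\gamma)$, which matches \eqref{eq:lb1} for KS.

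\section{Conclusion}

For discrepancy goals, insisting that a bounded reward be unbiased for some objective replaces the VC dimension by the Littlestone dimension in the group size. Unlimited variance can reduce that size to its square root at best.

Our lower bounds are worst-case over the reference policy. For non-convex potentials they concern bad local minima (Theorem~\ref{thm:local}) or bad stationary points (Theorem~\ref{thm:lower}), and the global minimizer may still be good. For convex games they concern the unique equilibrium. The potential in Theorem~\ref{thm:upper} need not be convex, and we do not know whether convex potentials can attain a group size depending only on $d$ and $\e$.

\appendix
\section{Convex Polynomial Games of Polylogarithmic Degree}
\label{app:convex}

\begin{proposition}[A Convex Surrogate]
For $\e\in(0,1/2]$ there is a polynomial of degree $O\bigl(\e^{-2}\log^2|\cH|\,\log(|\cH||\cZ|/\e)\bigr)$ that is strictly convex and within $3\e$ of $\cR$ on $\Delta(\cZ)$.
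\end{proposition}

\begin{proof}
\textbf{Smoothing.} Let $\lambda=\log|\cH|/\e\ge1$ and $G(\nu)=\lambda^{-1}\log\sum_he^{\lambda\ip{h,\nu}}$. Then $G$ is convex and $0\le G-\cR\le\e$. The difference $G(\nu+t\xi)-G(\nu)$ is $\lambda^{-1}$ times the logarithm of a weighted average of the numbers $e^{\lambda t\ip{h,\xi}}$. For complex $t$ with $3\lambda|t|\|\xi\|\le1$, this average is within $0.4$ of $1$, so the difference is analytic and bounded by $1$. Cauchy's estimate gives
\[
|D^kG(\nu)[\xi^k]|\le k!\,(3\lambda\|\xi\|)^k\qquad(k\ge1).
\]

\textbf{Approximation.} For integers $m,r\ge1$, let $\hat\nu=v_m/m$ and
\[
P(\nu)=\E\sum_{k<r}\frac1{k!}D^kG(\hat\nu)[(\nu-\hat\nu)^k].
\]
This is a polynomial of degree at most $N=m+r$. Taylor's theorem and sub-Gaussian moment bounds, summed over $h$, give
\[
|P-G|\le\E(3\lambda\|\nu-\hat\nu\|)^r\le|\cH|\bigl(C\lambda\sqrt{r/m}\bigr)^r .
\]
For a suitable $m=\Theta(\lambda^2r)$, this is at most $\alpha=|\cH|e^{-r}$. We take $r$ large enough that $\alpha\le\min\{\e,1/8\}$.

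\textbf{Convexity.} Let $f(t)=(P-G)((1-t)\nu+t\mu)$ on $[0,1]$. Then $|f|\le\alpha$. Markov's inequality for $P$ and the derivative bound for $G$ give $|f'''|\le CN^6$. A second difference with spacing $\alpha^{1/3}$ therefore gives $|f''(0)|\le CN^6\alpha^{1/3}$.

Every zero-sum $\xi$ with $\|\xi\|_1=2$ is a difference $\mu-\mu'$ of distributions. The quadratic form $B=D^2(P-G)(\nu)$ satisfies
\[
B[\mu-\mu']=2B[\mu-\nu]+2B[\mu'-\nu]-4B[\tfrac12(\mu+\mu')-\nu].
\]
Hence $|B[\xi]|\le CN^6\alpha^{1/3}|\cZ|\,\|\xi\|_2^2$ for all zero-sum $\xi$. This is at most $\e\|\xi\|_2^2$ when $r$ is a large enough constant multiple of $\log(|\cH||\cZ|/\e)$. The polynomial $P(\nu)+\e\|\nu\|_2^2$ is then strictly convex and within $3\e$ of $\cR$.
\end{proof}

\end{document}
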